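# ON THE DISTRIBUTION OF THE LARGEST ENTRY OF A SAMPLE CORRELATION MATRIX BEYOND THE GUMBEL REGIME

Claude

*Autonomous unpublished manuscript*

Let $L_n$ be the largest absolute off-diagonal entry of the sample correlation matrix of an $n\times p$ array of i.i.d. copies of a random variable $X$ with finite positive variance. For $p\asymp n$, Li, Qi, and Rosalsky found the exact condition, slightly weaker than a finite sixth moment, under which $L_n$ has Jiang's Gumbel limit. We find the law of $L_n$ also when that condition fails. For $p\sim\gamma n$ our results read as follows.

**(1)** If $\mathbb E|X|^r<\infty$ for some $r>4$, the distribution function of $L_n$ is uniformly approximated by an explicit functional of the law of $|X|$. The exponent 4 cannot be lowered.

**(2)** Under finite variance alone, the possible limit laws of $(n/\log n)^{1/2}L_n$ are exactly $\exp\{-\lambda y^{-6}\}I\{y\ge2\}$, $\lambda\ge0$, and each has a necessary and sufficient condition. The theorem of Li, Qi, and Rosalsky is the case $\lambda=0$.

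**(3)** For power tails of index $\beta>2$, the limit is Gumbel if $\beta\ge6$, Fréchet if $3<\beta<6$, a continuous law on $(0,1)$ if $\beta=3$, and the constant 1 if $\beta<3$.

All three results are proved for every polynomial growth rate of $p$.

## 1. Introduction and the main results

Our aim is to replace the known criterion for the Gumbel limit of the largest sample correlation by an asymptotic formula that remains valid when the criterion is violated. Let $\{X,X_i,X_{k,i};\ i\ge1,k\ge1\}$ be i.i.d. with finite positive variance, and let $p=p_n\ge2$. For $\mathbf x,\mathbf y\in\mathbb R^n$ with coordinate averages $\bar x,\bar y$, put
$$\hat\rho(\mathbf x,\mathbf y)=\frac{\sum_k(x_k-\bar x)(y_k-\bar y)}{\sqrt{\sum_k(x_k-\bar x)^2}\sqrt{\sum_k(y_k-\bar y)^2}},$$
with the value 0 if either vector is constant. Let $\hat\rho_{i,j}$ be this coefficient for columns $i$ and $j$ of $(X_{k,i})_{k\le n,\,i\le p}$, and let
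$$L_n=\max_{1\le i<j\le p}|\hat\rho_{i,j}|.$$
Standardizing $X$ does not change $L_n$, so **we assume throughout that $\mathbb EX=0$ and $\mathbb EX^2=1$.** We write $F(x)=\mathbb P(|X|\le x)$, $\bar F=1-F$, and $a_n=4\log p-\log\log p$. The standard normal upper tail is $\bar\Phi$.

Jiang [7] proposed $L_n$ as a statistic for testing independence. For $n/p\to\gamma\in(0,\infty)$, and with more than 30 moments, he proved
$$\mathbb P(nL_n^2-a_n\le t)\to\exp\Big\{-\frac{e^{-t/2}}{\sqrt{8\pi}}\Big\},\qquad t\in\mathbb R.\tag{1.1}$$
Zhou [15] reduced the assumption to $x^6\mathbb P(|X_1X_2|\ge x)\to0$. Liu, Lin, and Shao [12] obtained (1.1) for $p\asymp n^\alpha$ when
$$n^{1+2\alpha}\,\mathbb P\big(|X_1X_2|\ge\sqrt{n\log n}\big)\to0.$$
For $p\asymp n$, Li, Liu, and Rosalsky [9] showed, given $2+\delta$ moments, that (1.1) is equivalent to each of
$$n^2\int_{(n\log n)^{1/4}}^\infty\Big(F^{n-1}(x)-F^{n-1}\big(\sqrt{n\log n}/x\big)\Big)dF(x)\to0,\tag{1.2}$$
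$$(n/\log n)^{1/2}L_n\stackrel{\mathbb P}{\to}2.\tag{1.3}$$
Li, Qi, and Rosalsky [10] proved that finite variance is enough for this equivalence. Later work treats exponentially large $p$ (Cai and Jiang [2], Shao and Zhou [14]) and the point process of large entries (Heiny, Mikosch, and Yslas [6]), again with Gumbel limits.

Much less is known about heavy tails. For tail index below 2, Jiang and Pham [8] give conditions under which the largest entry tends to 1. Li, Lin, Liu, Xie, and Zhao [11] show that large entries meeting in one observation create outlying eigenvalues. To our knowledge, no limit law for $L_n$ has been found for a finite-variance distribution that violates (1.2), such as Student's law with five degrees of freedom.

To state our first result, let $\psi(s)=1-e^{-s}$ and, for $x,y\ge0$, let
$$z_n(x,y)=\frac{\sqrt n\,xy}{\sqrt{(n+x^2)(n+y^2)}},\qquad w(x,y)=I\{y<x\}+\tfrac12I\{y=x\}.$$
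Define
$$g_{n,u}(x)=\mathbb E\Big[\bar\Phi\big(u-z_n(x,|X|)\big)\,w(x,|X|)\,I\{x|X|>\sqrt n\}\Big],$$
$$\Lambda_n(u)=np\int\psi\big(p\,g_{n,u}(x)\big)\,dF(x),\qquad G_n(u)=\exp\{-p^2\bar\Phi(u)-\Lambda_n(u)\}.$$
Here $z_n(x,y)$ is the contribution to $\sqrt n|\hat\rho_{i,j}|$ of one row with entries $x$ and $y$, and the other rows add a normal variable. An entry of size $x$ produces on average $pg_{n,u}(x)$ exceedances of the level $u$. These form one cluster, which $\psi$ counts once.

**Theorem 1.1.** *Let $\alpha>0$, $p_n\to\infty$, and $p_n=O(n^\alpha)$. If $\mathbb E|X|^r<\infty$ for some $r>2+2\alpha$, then*
$$\sup_{u\ge0}\big|\mathbb P(\sqrt nL_n\le u)-G_n(u)\big|\to0.\tag{1.4}$$
*If $p_n=\lceil n^\alpha\rceil$ and $2<r<2+2\alpha$, there is an $X$ with $\mathbb E|X|^r<\infty$ for which this supremum has upper limit 1.*

No regularity of $F$ or of $p_n$ is assumed. We do not settle the boundary case $r=2+2\alpha$. In particular, (1.4) identifies the error in Jiang's approximation:
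$$\mathbb P(nL_n^2-a_n\le t)=\exp\Big\{-\frac{e^{-t/2}}{\sqrt{8\pi}}-\Lambda_n(\sqrt{a_n+t})\Big\}+o(1).\tag{1.5}$$

The second result needs only finite variance. Put $\beta_0=2+4\alpha$ and
$$T_n=\Big(\frac n{\log p}\Big)^{1/2}L_n,\qquad\Delta_n(y)=n\,\mathbb P\Big(\max_{i<j\le p}|X_iX_j|>y\sqrt{n\log p}\Big).$$
For $\lambda\ge0$, consider the statements
$$\Delta_n(y)\to\lambda y^{-\beta_0}\quad\text{for all }y>0,\tag{1.6}$$
$$\mathbb P(T_n\le y)\to\exp\{-\lambda y^{-\beta_0}\}I\{y>2\}\quad\text{for all positive }y\ne2,\tag{1.7}$$
$$\mathbb P(nL_n^2-a_n\le t)\to\exp\Big\{-\lambda2^{-\beta_0}-\frac{e^{-t/2}}{\sqrt{8\pi}}\Big\}\quad\text{for all }t.\tag{1.8}$$

**Theorem 1.2.** *Suppose that $p_n\asymp n^\alpha$ for some $\alpha>0$.*

*(i) The sequence $T_n$ is tight if and only if $\sup_n\Delta_n(1)<\infty$.*

*(ii) For $\lambda=0$, each of (1.6), (1.7), and (1.8) is equivalent to $\Delta_n(1)\to0$.*

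*(iii) Let $p_n/n^\alpha\to\gamma\in(0,\infty)$. Then $T_n$ converges in distribution if and only if (1.6) holds for some $\lambda\ge0$. In that case (1.7) and (1.8) hold with the same $\lambda$. Every $\lambda\ge0$ occurs.*

For $\alpha=1$, part (ii) is the theorem of [10]; see Remark 4.1. For an example with $\lambda>0$, take $\alpha=1$ and $\bar F(x)\sim\kappa x^{-6}\log x$. Then $\lambda=13\gamma^2\kappa^2/432$. Diaconu [3] found an analogous Fréchet law with an atom for the largest eigenvalue of a Wigner matrix.

**Theorem 1.3.** *Suppose that $p_n/n^\alpha\to\gamma\in(0,\infty)$ and $\bar F(x)\sim\kappa x^{-\beta}$, where $\alpha,\kappa>0$ and $\beta>2$.*

*(i) If $\beta\ge2+4\alpha$, then (1.1) holds.*

*(ii) If $1+2\alpha<\beta<2+4\alpha$, then, with $\vartheta=\min(1,\beta-1-2\alpha)$,*
$$\mathbb P\Big(nL_n\le y\big(\tfrac12\kappa^2\vartheta\,np^2\log n\big)^{1/\beta}\Big)\to\exp\{-y^{-\beta}\},\qquad y>0.$$

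*(iii) If $\beta=1+2\alpha$, then $\mathbb P(L_n\le y)\to\exp\{-\frac12\gamma^2\kappa^2\nu(y)\}$ for $0<y<1$, where*
$$\nu(y)=\int_0^\infty\!\!\int_0^\infty I\Big\{\frac{st}{\sqrt{(1+s^2)(1+t^2)}}>y\Big\}\frac{\beta^2\,ds\,dt}{(st)^{\beta+1}}.$$

*(iv) If $\beta<1+2\alpha$, then $L_n\to1$ in probability.*

Part (i) also follows from [12]. For $\alpha=1$, the intensity in (iii) appears in [11] in the law of the smallest eigenvalue. In (ii), treating the products $X_{k,i}X_{k,j}$ as independent would give $1+2\alpha$ in place of $\vartheta$. For $p\asymp n$ and $4\le\beta<6$, the usual Poisson approximation therefore has an intensity three times too large.

The use of the Chen–Stein method for $L_n$ goes back to [7], and the truncation of products is taken from [12]. Writing a tail as a normal term plus a one-jump term is classical (Nagaev [13]). Our main additions are an approximation that allows clusters (Lemma 2.2) and a uniform conditional tail estimate, (3.10). Section 2 contains six lemmas, and Sections 3–5 prove the three theorems.

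## 2. Preliminary lemmas

The letters $C,c$ denote positive constants that do not depend on $n$ and may change from line to line. We write $\mathbb E[Y;A]=\mathbb E(YI_A)$. The function $\psi$ is increasing, concave, and subadditive. Also $\psi(s)\le\min(s,1)$, and $\psi((1+o(1))s)=(1+o(1))\psi(s)$ uniformly in $s$. Bernstein's inequality is used in the form
$$\mathbb P\Big(\Big|\sum(\zeta_k-\mathbb E\zeta_k)\Big|>t\Big)\le2e^{-c\min(t^2/v,\,t/b)}$$
for independent $\zeta_k$ with $|\zeta_k|\le b$ and $\sum\mathbb E\zeta_k^2\le v$.

The first lemma is known. Part (a) is a case of Arratia, Goldstein, and Gordon [1, Theorem 1], and part (b) follows from Feller [5, Theorem 1].

**Lemma 2.1.** *(a) Let $\xi,\xi_1,\dots,\xi_k$ be i.i.d., let $\sim$ be a measurable symmetric relation, and let $d(x)=\mathbb P(x\sim\xi)$. Then*
$$\Big|\mathbb P(\xi_i\not\sim\xi_j\text{ for all }i<j)-e^{-\binom k2\mathbb Ed(\xi)}\Big|\le2k^3\,\mathbb Ed(\xi)^2.$$
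*(b) Let $\zeta_k$ be independent and centered, with $|\zeta_k|\le\epsilon$ and $\sum\mathbb E\zeta_k^2=1$. If $v\ge0$ and $\epsilon(1+v)^3\le c$, then*
$$\mathbb P\Big(\sum\zeta_k>v\Big)=\bar\Phi(v)\big(1+O(\epsilon(1+v)^3)\big),$$
*with absolute constants.*

**Lemma 2.2.** *Let $\xi,\xi_1,\dots,\xi_p$ be i.i.d., let $\sim$ be a measurable symmetric relation, and let $\mathcal H$ be a measurable set. Suppose that $m\ge1$, $p\,\mathbb P(\xi\in\mathcal H)\le m$, and*
$$\mathbb P(x\sim\xi,\ \xi\in\mathcal H)\le\theta\,\mathbb P(\xi\in\mathcal H)\quad\text{for every }x.$$
*Put $\pi(x)=\mathbb P(x\sim\xi,\ \xi\notin\mathcal H)$ and*
$$A=\frac{p^2}2\mathbb E[\pi(\xi);\xi\notin\mathcal H],\qquad A'=p\,\mathbb E[\psi(p\pi(\xi));\xi\in\mathcal H],\qquad R=p^3\,\mathbb E[\pi(\xi)^2;\xi\notin\mathcal H].$$
*Then, with an absolute constant $C$,*
$$\big|\mathbb P(\xi_i\not\sim\xi_j\text{ for all }i<j)-e^{-A-A'}\big|\le C\big(m\sqrt\theta+m^2/p+R\big).$$

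*Proof.* We may assume $m\sqrt\theta\le1$ and $m^2\le p/16$. Call elements of $\mathcal H$ *hubs* and related pairs *edges*. Let $h=\mathbb P(\xi\in\mathcal H)$, and let $N$ be the number of hubs in the sample. Then $\mathbb EN\le m$, $\mathbb EN^2\le2m^2$, and $\mathbb P(N>p/2)\le2m/p$. An edge between two hubs has probability at most $m^2\theta$, so we ignore such edges.

Condition on the set of indices of the hubs, with $N\le p/2$. We use the elementary bounds $|e^{-s}-e^{-as}|\le|\log a|$ for $s\ge0$, $a>0$, and $|(1-s)^k-e^{-ks}|\le1/k$ for $0\le s\le1$. By Lemma 2.1(a), the $p-N$ non-hubs span no edge with probability
$$e^{-A}+O\big((N+m)/p+R\big).$$
This finishes the proof if $h=0$.

Otherwise let $\eta$ be an independent element with the law of $\xi$ given $\xi\in\mathcal H$. Let $Q$ be the conditional probability, given the non-hubs, that $\eta$ is related to at least one of them. Given the non-hubs, no hub is related to any of them with probability $(1-Q)^N$.

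Let $Q_j$ be defined like $Q$, with the $j$th non-hub omitted. Then $Q-Q_j$ is the conditional probability that $\eta$ is related to that non-hub and to no other. Hence $0\le Q-Q_j\le\theta$ and $\sum_j(Q-Q_j)\le1$. The Efron–Stein inequality [4] gives
$$\operatorname{Var}Q\le\sum_j\mathbb E(Q-Q_j)^2\le\theta.$$
Moreover, with $q=\mathbb E\psi(p\pi(\eta))$,
$$\mathbb EQ=1-\mathbb E\Big(1-\frac{\pi(\eta)}{1-h}\Big)^{p-N}=q+O\big((N+m)/p\big).$$
So $(1-Q)^N$ can be replaced by the constant $(1-q)^N$, with mean error at most $N\sqrt\theta+CN(N+m)/p$. Now average over the indices of the hubs, and use $\mathbb E(1-q)^N=(1-hq)^p=e^{-A'}+O(1/p)$. □

The next two lemmas compare $L_n$ with the row maxima
$$M_k=\max_{i<j\le p}z_n(|X_{k,i}|,|X_{k,j}|),\qquad1\le k\le n.$$

**Lemma 2.3.** *For any $p_n\ge2$, $u=u_n\to\infty$, and $\epsilon>0$,*
$$\mathbb P(\sqrt nL_n\le u)\le\exp\{-n\mathbb P(M_1>(1+\epsilon)u)\}+o(1).$$

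*Proof.* Let $v=\min(u^{1/2},n^{1/4})$. By Chebyshev's inequality and the law of large numbers, there is an event $E_n$, depending only on rows $2,\dots,n$, with $\mathbb P(E_n)\to1$, on which
$$\Big|\sum_{k\ge2}X_{k,i}\Big|\le v\sqrt n,\qquad\Big|\sum_{k\ge2}X_{k,1}X_{k,2}\Big|\le v\sqrt n,\qquad\sum_{k\ge2}X_{k,i}^2=(1+o(1))n\qquad(i=1,2).$$
Write $x=X_{1,1}$ and $y=X_{1,2}$. On $E_n$, uniformly in $x$ and $y$, the numerator of $\hat\rho_{1,2}$ is
$$(1-1/n)xy+O\big(v\sqrt n+(|x|+|y|)v/\sqrt n\big),$$
and the denominator is $(1+o(1))\sqrt{(n+x^2)(n+y^2)}$. Thus $\sqrt n|\hat\rho_{1,2}|\ge(1-o(1))z_n(|x|,|y|)-Cv$.

Let $D=\mathbb P(M_1>(1+\epsilon)u)$; we may assume $D>0$. The pair attaining $M_k$ can be chosen as a function of row $k$. So, for large $n$,
$$\mathbb P\big(M_k>(1+\epsilon)u,\ \sqrt nL_n\le u\big)\le D\,\mathbb P(E_n^c).$$
Using only the first $\min(n,\lceil K/D\rceil)$ rows, we obtain
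$$\mathbb P(\sqrt nL_n\le u)\le e^{-nD}+e^{-K}+(K+1)\mathbb P(E_n^c).$$
Let $n\to\infty$ and then $K\to\infty$. □

**Lemma 2.4.** *Let $p=O(n^\alpha)$ and $\mathbb E|X|^r<\infty$ for some $r>2$. Suppose that, for some $\delta>0$, we have $u=u_n\ge n^\delta$ and $np\,\mathbb P(|X_1X_2|>un^{1/2-\delta})\to0$. Then, for every $\epsilon>0$,*
$$\mathbb P\big(\sqrt nL_n\le(1+\epsilon)u\big)\ge\mathbb P(M_1\le u)^n-o(1).$$

*Proof.* Put $\tau=un^{1/2-\delta}\ge\sqrt n$ and $V_i^2=\sum_kX_{k,i}^2$, and fix $\eta\in(0,1/2)$. With probability tending to 1, the following hold for all $i\ne j$.

(a) At most one $k$ has $|X_{k,i}X_{k,j}|>\tau$. This follows from the hypothesis and a union bound.

(b) $|\sum_kX_{k,i}X_{k,j}I\{|X_{k,i}X_{k,j}|\le\tau\}|\le2un^{1/2-\delta/2}$. This follows from Bernstein's inequality, since the mean is at most $n/\tau\le\sqrt n$ in absolute value.

(c) $V_i^2\ge(1-\eta)(n+X_{k,i}^2)$ for every $k$. For this, apply Bernstein's inequality to $\sum_k\min(X_{k,i}^2,K)$ with $K$ large.

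(d) $|\sum_kX_{k,i}|\le CV_i\log^2n$. Indeed, $n\bar F(\sqrt n)\le Cn^{1-r/2}$, so no column has more than some fixed number $k_0$ of entries above $\sqrt n$ in absolute value. These contribute at most $\sqrt{k_0}V_i$. The others contribute at most $2\sqrt n\log^2n$, by Bernstein's inequality.

By (d), $\hat\rho_{i,j}=\sum_kX_{k,i}X_{k,j}/(V_iV_j)+O(n^{-1}\log^4n)$. Then (a)–(c) give $\sqrt nL_n\le(1-\eta)^{-1}\max_kM_k+o(u)$. Take $\eta$ small. □

**Lemma 2.5.** *Let $Y,Y_1,Y_2,\dots$ be i.i.d. and nonnegative, with a law that may depend on $n$. Put $f_t(x)=\mathbb E[w(x,Y)I\{xY>t\}]$. If $p\to\infty$ and $t=t_n>0$ satisfies $p\,\mathbb P(Y>\sqrt t)\to0$, then*
$$\mathbb P\Big(\max_{i<j\le p}Y_iY_j>t\Big)=(1+o(1))\,p\,\mathbb E\psi(pf_t(Y)).$$

*Proof.* Break ties by independent uniform marks on $(0,1)$. The event in question requires the largest variable to exceed $\sqrt t$, and $f_t$ vanishes on $[0,\sqrt t]$.

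Suppose that $Y_1=x>\sqrt t$ and that its mark is $v$. Let $a\ge1-\mathbb P(Y>\sqrt t)$ be the probability that another variable ranks below $Y_1$, and let
$$f=\mathbb P(t/x<Y<x)+v\,\mathbb P(Y=x).$$
The conditional probability that $Y_1$ ranks first and the event occurs is $a^{p-1}-(a-f)^{p-1}$. This equals $(1+o(1))\psi(pf)$, uniformly in $x$ and $v$.

The average of $f$ over $v$ is $f_t(x)$. With $\epsilon=p\,\mathbb P(Y=x)=o(1)$, the average of $\psi(pf)$ differs from $\psi(pf_t(x))$ by at most $\epsilon^2$, while $\psi(pf_t(x))\ge\epsilon/4$. Integrating over $x$ and multiplying by $p$ gives the result. □

**Lemma 2.6.** *Let $p\sim\gamma n^\alpha$ and $\bar F(x)\sim\kappa x^{-\beta}(\log x)^a$, with $a\ge0$ and $\beta>\max(2,1+2\alpha)$. Put*
$$\sigma=\frac{1+2\alpha}\beta,\qquad\chi=\min\Big(\frac12,\frac{1+\alpha}\beta\Big).$$
*Suppose that $t=n^{\sigma+o(1)}$ and that $R_n=np^2t^{-\beta}(\log n)^{2a+1}$ is bounded. Then*
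$$n\,\mathbb P(\sqrt nM_1>t)=\kappa^2\beta R_n\int_{\sigma/2}^\chi s^a(\sigma-s)^a\,ds+o(1).$$
*If $\chi<1/2$, the same holds with $\max_{i<j\le p}|X_iX_j|$ in place of $\sqrt nM_1$.*

*Proof.* Note that $\sigma/2<\chi<\sigma$. Let $Y=|X|/\sqrt{1+X^2/n}$, so that $\sqrt nM_1$ has the law of $\max_{i<j}Y_iY_j$. Since $p\bar F(\sqrt t)=n^{-1/2+o(1)}$, Lemma 2.5 reduces the problem to evaluating $np\,\mathbb E\psi(pf_t(Y))$.

For fixed $0<s_1<s_2<\sigma$, divide $(n^{s_1},n^{s_2}]$ into intervals $(d^j,d^{j+1}]$ and let $d\downarrow1$ after $n\to\infty$. This gives
$$np^2\int_{n^{s_1}}^{n^{s_2}}\bar F(t/x)\,dF(x)=(1+o(1))\,\kappa^2\beta R_n\int_{s_1}^{s_2}s^a(\sigma-s)^a\,ds.\tag{2.1}$$

Fix a small $\epsilon>0$. On $n^{\sigma/2+\epsilon}<|X|\le n^{\chi-\epsilon}$ we have $f_t(Y)\sim\bar F(t/|X|)$ uniformly. There also $p\bar F(t/|X|)\to0$, because $\beta(\sigma-\chi)\ge\alpha$. So (2.1) gives the contribution of this range.

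We always have $\psi(pf_t(Y))\le p\bar F(t/|X|)$. Hence, by (2.1), the ranges $(\sqrt t,n^{\sigma/2+\epsilon}]$ and $(n^{\chi-\epsilon},n^{\chi+\epsilon}]$ contribute $O(\epsilon)$.

It remains to consider $|X|>n^{\chi+\epsilon}$. If $\chi=(1+\alpha)/\beta$, this range contributes at most $np\bar F(n^{\chi+\epsilon})\to0$. If $\chi=1/2$, then $Y\le\sqrt n$ shows that it contributes at most
$$np^2\bar F(n^{1/2+\epsilon})\bar F(t/\sqrt n)=n^{-\beta\epsilon+o(1)}.$$
Let $\epsilon\downarrow0$. When $\chi<1/2$, the same proof applies to $Y=|X|$. □

## 3. Proof of Theorem 1.1

All estimates below are for large $n$. We write $\omega_n$ for any quantity of order $e^{-c\log^2n}$. We shall use that, uniformly in $v\in\mathbb R$,
$$\bar\Phi(v')=(1+o(1))\bar\Phi(v)+O(\omega_n)\quad\text{if }|v'-v|\le n^{-c}(1+|v|).\tag{3.1}$$
This is checked separately for $|v|\le\log n$ and $|v|>\log n$.

**Step 1. Parameters and a reduction.** Choose $\delta_1>0$ with $r(1/2-\delta_1)>1+\alpha$. Then choose $\delta_2\in(0,\delta_1)$ with $2\delta_2<(\delta_1-\delta_2)(r-2)$. Put $B=n^{1/2-\delta_1}$ and $\tau=n^{1/2-\delta_2}$. By Markov's inequality,
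$$np\bar F(B)\to0,\qquad np\,\mathbb P(|X_1X_2|>\tau)\to0.\tag{3.2}$$
Let $s=\min(r,4)$. Since $r>2+2\alpha$, we have $2/s+(1+2\alpha)/r<3/2$. Hence, for small $\delta_3>0$, the numbers
$$B_1=n^{1/s+\delta_3},\qquad\epsilon_n=n^{2/s-1+3\delta_3},\qquad U_n=n^{(1+2\alpha)/r-1/2+\delta_3}+\log n$$
satisfy $n\bar F(B_1)\to0$ and $\epsilon_nU_n\le n^{-c}$.

Since $z_n(x,y)\le xy/\sqrt n$,
$$\Lambda_n(U_n)\le np^2\Big\{\bar\Phi(\log n)+\mathbb P\big(|X_1X_2|>n^{(1+2\alpha)/r+\delta_3}\big)\Big\}\to0.$$
So $G_n(U_n)\to1$. Also $G_n$ is continuous and nondecreasing, and $G_n(0)\to0$. By monotonicity, it therefore suffices to prove $\mathbb P(\sqrt nL_n\le u)-G_n(u)\to0$ for every fixed $K$ and every sequence $u=u_n$ with
$$u\le U_n,\qquad p^2\bar\Phi(u)\le K,\qquad\Lambda_n(u)\le K.\tag{3.3}$$
Such a sequence has $u^2\ge\log p$. We write $g=g_{n,u}$, which is a nondecreasing function.

**Step 2. Regular columns.** For a small fixed $\delta_4>0$, call $\mathbf x\in\mathbb R^n$ *regular* if
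$$\max_k|x_k|\le B,\qquad\Big|\sum_kx_k\Big|\le\sqrt n\log n,$$
$$\Big|\frac1n\sum_kx_k^2-1\Big|\le n^{-\delta_4},\qquad\Big|\frac1n\sum_kx_k^2I\{|x_k|\le B_1\}-1\Big|\le\epsilon_n.$$
Let $\xi=(X_1,\dots,X_n)$. The variables $XI\{|X|\le B\}$, $X^2I\{|X|\le B\}$, and $X^2I\{|X|\le B_1\}$ have means $O(n^{-1/2})$, $1-O(B^{2-r})$, and $1-O(B_1^{2-s})$. Their second moments are at most $1$, $B^2$, and $CB_1^{4-s}$. Bernstein's inequality and (3.2) give
$$\mathbb P\big(\xi\text{ is not regular},\ \max_k|X_k|\le B\big)\le\omega_n,\qquad p\,\mathbb P(\xi\text{ is not regular})\to0.\tag{3.4}$$

Call $\mathbf x$ *$k$-plain* if $|x_j|\le B_1$ for all $j\ne k$. For regular $\mathbf x$, the variance $\sigma^2(\mathbf x)=n^{-1}\sum_k(x_k-\bar x)^2$ is $1+O(n^{-c})$. Since $\bar x^2\le\epsilon_n$ and $B_1^2/n\le\epsilon_n$, we also have
$$\sigma^2(\mathbf x)\ge1+x_k^2/n-3\epsilon_n\ \text{ for every }k,\qquad\sigma^2(\mathbf x)\le1+x_k^2/n+\epsilon_n\ \text{ if }\mathbf x\text{ is }k\text{-plain}.$$
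For regular $\mathbf x,\mathbf y$, put
$$W=n^{-1/2}\sum_kx_ky_k,\qquad A_k=\sqrt{(1+x_k^2/n)(1+y_k^2/n)}=1+O(n^{-c}).$$
Then $\sqrt n\hat\rho(\mathbf x,\mathbf y)=\{W+O(n^{-1/2}\log^2n)\}/\{\sigma(\mathbf x)\sigma(\mathbf y)\}$. Using $u\epsilon_n\le n^{-c}$, we obtain:

- (P1) $|W|>u(1+n^{-c})$ implies $\sqrt n|\hat\rho|>u$, which implies $|W|>u(1-n^{-c})$.
- (P2) $\sqrt n|\hat\rho|>u$ implies $|W|>uA_k-n^{-c}$ for every $k$.
- (P3) If both vectors are $k$-plain, then $|W|>uA_k+n^{-c}$ implies $\sqrt n|\hat\rho|>u$.

**Step 3. The relation and the hubs.** Call $k$ a *jump* of $(\mathbf x,\mathbf y)$ if $|x_ky_k|>\tau$. Write $\mathbf x\sim\mathbf y$ if both vectors are regular, they have at most one jump, and $\sqrt n|\hat\rho(\mathbf x,\mathbf y)|>u$. By (3.2) and (3.4),
$$\mathbb P(\sqrt nL_n\le u)=\mathbb P(\text{no two columns are related})+o(1).\tag{3.5}$$

Let $m=(\log p)^{1/4}$ and $b=\inf\{x\ge0:np\bar F(x)\le m\}$. Then $b\le B$ and
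$$np\bar F(b)\le m\le np\,\mathbb P(|X|\ge b).\tag{3.6}$$
Let $\mathcal H=\{\mathbf x:\max_k|x_k|>b\}$, so that $p\,\mathbb P(\xi\in\mathcal H)\le m$.

The average of $\hat\rho(\mathbf x,\mathbf y)^2$ over all permutations of the coordinates of $\mathbf y$ is $1/(n-1)$ for nonconstant vectors, and 0 otherwise. The law of $\xi$ given $\xi\in\mathcal H$ is exchangeable. By Chebyshev's inequality, the hypothesis of Lemma 2.2 therefore holds with $\theta=2/\log p$. Note that $m\sqrt\theta+m^2/p\to0$.

**Step 4. The conditional tail.** Fix a regular $\mathbf x$. All estimates in this step are uniform in $\mathbf x$. Let $b'$ be either $b$ or $\min(b,B_1)$, so that $n\bar F(b')\to0$. Put $c_k=\min(b',\tau/|x_k|)$.

Since $\tau/|x_k|\ge n^{\delta_1-\delta_2}$, the choice of $\delta_2$ gives $\mathbb E[X^2;|x_kX|>\tau]\le n^{-2\delta_2-c}$. Together with $\sum_kx_k^2\le2n$, this yields
$$\sum_k\mathbb P(|x_kX|>\tau)\le n^{-c},\qquad n^{-1/2}\sum_k\mathbb E\big[|x_kX|;|x_kX|>\tau\big]\le n^{-c}.\tag{3.7}$$
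In particular, $\prod_k\mathbb P(|X|\le c_k)\to1$. Hölder's inequality also gives
$$\mathbb E[|X|;|X|>b']\le Cn^{1/r-1},\qquad\mathbb E[X^2;|X|>b']\le Cn^{2/r-1}.$$

Let $Y_k$ be independent, with the law of $X$ given $|X|\le c_k$. Let $S=n^{-1/2}\sum x_kY_k$, where the sum runs over all indices or over all but one. The preceding bounds show that $\mathbb ES=O(n^{-c})$ and $\operatorname{Var}S=1+O(n^{-c})$. Each summand is at most $n^{-\delta_2}$ in absolute value. Apply Lemma 2.1(b) and (3.1) for $|v|\le\log n$, and monotonicity for other $v$. We get
$$\mathbb P(\pm S>v)=(1+o(1))\bar\Phi(v)+O(\omega_n)\quad\text{uniformly in }v\in\mathbb R.\tag{3.8}$$

We now estimate $\pi(\mathbf x)=\mathbb P(\mathbf x\sim\xi,\ \xi\notin\mathcal H)$. By (3.4), the possibility that a non-hub $\xi$ is irregular causes an error of at most $\omega_n$.

The event that $\xi\notin\mathcal H$ and there is no jump is $\{|X_k|\le c_k\text{ for all }k\}$, with $b'=b$. Given this event, $W$ has the law of $S$. By (P1), (3.1), and (3.8), its contribution to $\pi(\mathbf x)$ is $(2+o(1))\bar\Phi(u)+O(\omega_n)$.

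Next consider a single jump at $k$. Condition on $X_k=y$, where $|y|\le b$ and $|x_ky|>\tau$, and on $|X_j|\le c_j$ for $j\ne k$. Then $W$ has the law of $A_kz+S$ or $-A_kz+S$, where $z=z_n(|x_k|,|y|)$. By (3.1) and (3.8),
$$\mathbb P\big(|W|>uA_k\pm n^{-c}\big)=(1+o(1))\bar\Phi(u-z)+O(\bar\Phi(u)+\omega_n).\tag{3.9}$$
For an upper bound on $\pi(\mathbf x)$, use (3.9) with $b'=b$ and (P2). For a lower bound when $\mathbf x$ is $k$-plain, use it with $b'=\min(b,B_1)$ and (P3).

Integrate over $y$ and sum over $k$. By (3.7), the $O$-terms in (3.9) add up to $o(\bar\Phi(u))+O(\omega_n)$. The same is true of the jumps with $|x_ky|\le\sqrt n$. Indeed, these have $z\le1$, and
$$n^{-c}\bar\Phi(u-1)=o(\bar\Phi(u))+O(\omega_n).$$
To see this, use $\bar\Phi(u-1)\le Ce^u\bar\Phi(u)$ when $u\le\frac c2\log n$, and $\bar\Phi(u-1)\le\omega_n$ otherwise.

Define
$$h(x)=\mathbb E\big[\bar\Phi(u-z_n(x,|X|));\ x|X|>\sqrt n,\ |X|\le b\big].$$
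We have proved that, for regular $\mathbf x$,
$$\begin{aligned}\pi(\mathbf x)&\le(1+o(1))\Big\{2\bar\Phi(u)+\sum_kh(|x_k|)\Big\}+\omega_n,\\ \pi(\mathbf x)&\ge(1-o(1))\Big\{2\bar\Phi(u)+\sum_kh(|x_k|)I\{\mathbf x\text{ is }k\text{-plain}\}\Big\}-\omega_n.\end{aligned}\tag{3.10}$$
For irregular $\mathbf x$ we have $\pi(\mathbf x)=0$, so the upper bound holds for every $\mathbf x$.

**Step 5. The terms in Lemma 2.2.** By (3.3), (3.6), and the monotonicity of $g$, we have $m\psi(pg(b))\le K$. So $pg(b)\le2K/m$. For $x\le b$ it follows that
$$h(x)\le h(b)\le2g(b)\le\frac{4K}{mp}.$$
Let $\mu=\mathbb E[h(|X|);|X|\le b]$. Since $w(x,y)+w(y,x)=1$, symmetry gives $\mu=2\mathbb E[g(|X|);|X|\le b]$. As $pg\to0$ uniformly on $[0,b]$,
$$\tfrac12np^2\mu=np\,\mathbb E[\psi(pg(|X|));|X|\le b]+o(1)\le K+o(1).$$

Integrate (3.10) over $\xi\notin\mathcal H$. For the lower bound, use (3.4) and $F(\min(b,B_1))^{n-1}\to1$. We obtain
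$$A=p^2\bar\Phi(u)+np\,\mathbb E[\psi(pg(|X|));|X|\le b]+o(1),\tag{3.11}$$
$$R\le Cp^3\big\{\bar\Phi(u)^2+(n\mu)^2+n\mu h(b)+\omega_n\big\}=O(1/p+1/m)+o(1)=o(1).\tag{3.12}$$

We turn to $A'$. By (3.10) and the subadditivity of $\psi$,
$$\begin{aligned}\psi(p\pi(\xi))\le{}&(1+o(1))\Big\{\psi(ph(|X_1|))+2p\bar\Phi(u)+p\sum_{k\ge2}h(|X_k|)I\{|X_k|\le b\}\Big\}\\&+p\omega_n+I\Big\{\max_{k\ge2}|X_k|>b\Big\}.\end{aligned}$$
The terms after the first are independent of $X_1$ and have total mean $O(m/p)$. Also $A'\le np\,\mathbb E[\psi(p\pi(\xi));|X_1|>b]$ by exchangeability. Hence
$$A'\le(1+o(1))\,np\,\mathbb E[\psi(ph(|X|));|X|>b]+O(m^2/p).$$
For a lower bound, integrate the second line of (3.10) over the disjoint events
$$\Big\{|X_k|>b,\ \max_{j\ne k}|X_j|\le\min(b,B_1)\Big\},\qquad1\le k\le n.$$
By (3.4), this gives
$$A'\ge(1-o(1))\,np\,\mathbb E[\psi(ph(|X|));|X|>b]-o(1).$$
For $x>b$ we have $0\le g(x)-h(x)\le\bar F(b)$. Replacing $h$ by $g$ therefore costs at most $np^2\bar F(b)^2\le m^2/n$. Thus
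$$A'=np\,\mathbb E[\psi(pg(|X|));|X|>b]+o(1).\tag{3.13}$$

By (3.11) and (3.13), $A+A'=p^2\bar\Phi(u)+\Lambda_n(u)+o(1)$. Lemma 2.2, (3.5), and (3.12) now prove (1.4). Formula (1.5) follows because $p^2\bar\Phi(\sqrt{a_n+t})\to e^{-t/2}/\sqrt{8\pi}$.

**Step 6. Sharpness.** Let $p=\lceil n^\alpha\rceil$ and $2<r<2+2\alpha$. Choose $r'>r$ and $\eta\in(0,1/4)$ with $r'(1+4\eta)<2+2\alpha$. For an increasing sequence $n_j$, put $x_j=n_j^{1/4+\eta}$. Give $X$ mass $x_j^{-r'}$ at each of $\pm x_j$, and split the remaining mass equally between two points $\pm x_0$ chosen so that $\mathbb EX^2=1$. If $n_j$ grows fast enough, this is possible, $\mathbb E|X|^r<\infty$, and $n_jp_{n_j}\bar F(x_j)\to0$.

Take $n=n_j$, $q=x_j^{-r'}$, and $u=\frac32n^{2\eta}$. Then
$$\Lambda_n(u)\le np\bar F(x_j)+np^2\bar\Phi(n^{2\eta}/2)\to0,$$
so $G_n(u)\to1$.

Let $N$ count the $2\times2$ submatrices whose four entries all equal $x_j$. We have $npq^2\to\infty$ and $\mathbb EN\asymp(npq^2)^2$. Counting pairs of submatrices that share one, two, or four cells gives
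$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le C\Big(\frac1{npq}+\frac1{np^2q^2}+\frac1{n^2pq^2}+\frac1{n^2p^2q^4}\Big)\to0.$$
Given that a specified submatrix is counted, Chebyshev's inequality and the law of large numbers for the other $n-2$ rows show that its two columns have $\sqrt n\hat\rho=(2+o_{\mathbb P}(1))n^{2\eta}$. So the counted submatrices whose columns have $\sqrt n\hat\rho\le u$ number $o(\mathbb EN)$ in expectation. Hence $\mathbb P(\sqrt nL_n\le u)\to0$ along $n_j$. □

## 4. Proof of Theorem 1.2

Write $\ell=\log p\sim\alpha\log n$, and note that $np^2\asymp n^{\beta_0/2}$. In this section $f_t$ is defined as in Lemma 2.5, with $Y=|X|$.

**Step 1. Changing the level.** Let $D(p,t)=\mathbb P(\max_{i<j\le p}|X_iX_j|>t)$. Dividing the indices into blocks of size $\lfloor p'/2\rfloor$ shows that
$$D(p,t)\le C\max\{1,(p/p')^2\}\,D(p',t).$$
Compare the sample sizes $n$ and $n'=\lfloor y^2n/(2y'^2)\rfloor$. For all $y,y'>0$, this gives
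$$\limsup_n\Delta_n(y)\le C\big\{(y'/y)^2+(y'/y)^{\beta_0}\big\}\limsup_n\Delta_n(y'),\tag{4.1}$$
with $C$ independent of $y$ and $y'$.

**Step 2. A tail bound.** Suppose that $T_n$ is tight or that $\sup_n\Delta_n(1)<\infty$. Let $x=K(n\log n)^{1/4}$ with $K$ large. Then
$$n\,\mathbb P\big(\text{at least two of }|X_1|,\dots,|X_p|\text{ exceed }x\big)=O(1).$$
In the second case this is immediate. In the first it follows from Lemma 2.3, since $z_n(x,x)\ge x^2/(2\sqrt n)$. The probability is at least $c\min\{1,p^2\bar F(x)^2\}$, so $np^2\bar F(x)^2=O(1)$. Consequently,
$$\bar F(x)\le Cx^{-\beta_0}\{\log(e+x)\}^{\beta_0/4},\qquad x>0.\tag{4.2}$$
Thus $\mathbb E|X|^r<\infty$ for every $r<\beta_0$, and Theorem 1.1 applies.

**Step 3. Comparison of $\Lambda_n$ and $\Delta_n$.** Assume (4.2). By Lemma 2.5,
$$\Delta_n(y)=(1+o(1))\,np\,\mathbb E\psi(pf_t(|X|)),\qquad t=y\sqrt{n\ell}.\tag{4.3}$$
Let $u=(y+o(1))\sqrt\ell$ and $0<\epsilon<y$. With $B$ as in (3.2), the values $|X|>B$ contribute $o(1)$ to both $\Lambda_n(u)$ and (4.3).

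For $x'\le x\le B$ we have $z_n(x,x')=(1+o(1))xx'/\sqrt n$. Hence $\bar\Phi(u-z_n(x,x'))$ is $1-o(1)$ when $xx'>(y+\epsilon)\sqrt{n\ell}$, and is at most $n^{-c}$ when $xx'\le(y-\epsilon)\sqrt{n\ell}$. Moreover, (4.2) and Markov's inequality give $np^2\mathbb P(|X_1X_2|>\sqrt n)\le n^{o(1)}$. By the subadditivity of $\psi$,
$$(1-o(1))\Delta_n(y+\epsilon)-o(1)\le\Lambda_n(u)\le(1+o(1))\Delta_n(y-\epsilon)+o(1).\tag{4.4}$$
Theorem 1.1 also gives
$$\mathbb P(T_n\le y)=I\{y>2\}\,e^{-\Lambda_n(y\sqrt\ell)}+o(1),\qquad y\ne2.\tag{4.5}$$

Part (i) follows from Step 2, (4.1), (4.4), and (4.5). These facts and (1.5) also show that (1.6) implies (1.7) and (1.8), for any $\lambda\ge0$.

Now let $\lambda=0$. By (4.1), $\Delta_n(1)\to0$ is equivalent to (1.6). Clearly (1.8) implies (1.7). If (1.7) holds, then $T_n$ is tight, and (4.4) and (4.5) give $\Delta_n(4)\to0$. Hence $\Delta_n(1)\to0$ by (4.1). This proves (ii).

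**Step 4. The possible limits.** Let $p\sim\gamma n^\alpha$, and suppose that $T_n$ converges in distribution. By (i) and (4.1), $\Delta_n(y)$ is bounded for each $y$. By (4.4) and (4.5), there is a nonincreasing finite function $\Delta$ on $(2,\infty)$ such that $\Delta_n(y)\to\Delta(y)$ at each of its continuity points. Fix such a point $y_0$, and put
$$t_n=y_0\sqrt{n\ell},\qquad\Gamma_n=np\,\mathbb E\big[\psi(pf_{t_n}(|X|))^2\big].$$

We first show that $\liminf\Gamma_n=0$. Suppose not. For every $\epsilon>0$,
$$\Gamma_n\le C\epsilon+np\,\mathbb P\big(pf_{t_n}(|X|)>\epsilon\big).$$
So for some $\epsilon$ the last term is bounded away from 0 for all large $n$.

If $pf_{t_n}(x)>\epsilon$, then $x>\sqrt{t_n}$ and $p\bar F(t_n/x)>\epsilon$. By (4.2), this forces $t_n/x\le Cp^{1/\beta_0}(\log n)^{1/4}$, that is, $x\ge c(np)^{1/\beta_0}(\log n)^{1/4}$. Therefore
$$\mathbb P\big(|X|\ge c(np)^{1/\beta_0}(\log n)^{1/4}\big)\ge\frac c{np}\quad\text{for all large }n.$$
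Thus (4.2) has a matching lower bound for all large $x$. It follows that, for some fixed $d>1$ and all large $x$,
$$\mathbb P(x<|X|\le dx)\ge cx^{-\beta_0}(\log x)^{\beta_0/4}.$$

Let $x_j=d^j\sqrt{t_n}$ for $1\le j\le\epsilon'\log n$, with $\epsilon'$ small. For $x\in(x_j,x_{j+1}]$,
$$f_{t_n}(x)\ge c(t_n/x_j)^{-\beta_0}(\log n)^{\beta_0/4}.$$
The right side is at most $1/p$, because $\beta_0/4>\alpha$. So each of these intervals contributes at least $c\,np^2t_n^{-\beta_0}(\log n)^{\beta_0/2}\ge c$ to (4.3). This gives $\Delta_n(y_0)\ge c\log n$, a contradiction.

Next fix $a>0$ with $a\ne1$, and let $n,n'\to\infty$ with $n'/n\to a$. Put $\Delta'=n'D(p_{n'},t_n)$. By Lemma 2.5,
$$\Delta'=a^{1+\alpha}np\,\mathbb E\psi\big(a^\alpha pf_{t_n}(|X|)\big)+o(1).$$
The function $\psi(a^\alpha s)-a^\alpha\psi(s)$ has constant sign on $(0,\infty)$. Its ratio to $\psi(s)^2$ has finite nonzero limits at 0 and $\infty$. Hence
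$$c\,\Gamma_n-o(1)\le\big|\Delta'-a^{1+2\alpha}\Delta_n(y_0)\big|\le C\,\Gamma_n+o(1).\tag{4.6}$$

Now $\Delta'=\Delta_{n'}(y_0/\sqrt a+o(1))$. This tends to $\Delta(y_0/\sqrt a)$ whenever $y_0/\sqrt a$ is a continuity point in $(2,\infty)$. Apply (4.6) along a subsequence on which $\Gamma_n\to0$. We find that $\Delta(y)=\lambda y^{-\beta_0}$ at all continuity points, and hence for all $y>2$, where $\lambda=y_0^{\beta_0}\Delta(y_0)$.

The left inequality in (4.6), with $a=1/2$, now shows that $\Gamma_n\to0$ along the whole sequence. The right inequality then gives $\Delta'\to a^{1+2\alpha}\Delta(y_0)$ for every $a>0$. Taking $n=\lfloor n'/a\rfloor$ and using monotonicity in $y$, we obtain (1.6) for every $y>0$.

**Step 5. Every $\lambda$ occurs.** Bounded $X$ gives $\lambda=0$. For any $\kappa>0$ there is a standardized symmetric $X$ with $\bar F(x)\sim\kappa x^{-\beta_0}(\log x)^\alpha$. Lemma 2.6, with $t=y\sqrt{n\ell}$, gives (1.6) for this $X$ with
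$$\lambda=\gamma^2\kappa^2\beta_0\,\alpha^{-1-2\alpha}\int_{1/4}^{(1+\alpha)/\beta_0}s^\alpha\big(\tfrac12-s\big)^\alpha\,ds.$$
For $\alpha=1$ this equals $13\gamma^2\kappa^2/432$. □

**Remark 4.1.** Let $p=n$ and $t=\sqrt{n\log n}$. Both $\Delta_n(1)\to0$ and (1.2) imply (4.2). For (1.2), this is because it implies $x^6\bar F(x)/\log^{3/2}x\to0$ by [9, Remarks 2.3 and 2.4]. Under (4.2), uniformly in $x>\sqrt t$,
$$F^{n-1}(x)-F^{n-1}(t/x)=(1+o(1))\,\psi\big(n\{F(x)-F(t/x)\}\big),$$
and $f_t(x)\le F(x)-F(t/x)\le2f_t(x)$. By (4.3), condition (1.2) is therefore equivalent to $\Delta_n(1)\to0$.

By Step 1, this condition does not depend on the choice of $p\asymp n$. It is also unaffected by standardizing $X$: entries above $B$ can be discarded, and then both factors of any product exceeding $\sqrt n$ tend to infinity.

## 5. Proof of Theorem 1.3

(i) Here $\mathbb P(|X_1X_2|>t)\le Ct^{-\beta_0}\log t$ for large $t$. So $\Delta_n(1)\le C(\log n)^{-2\alpha}\to0$, and Theorem 1.2(ii) applies.

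(ii) Let $t=y(\frac12\kappa^2\vartheta np^2\log n)^{1/\beta}$ and $u=t/\sqrt n$. In the notation of Lemma 2.6, $\beta(\chi-\sigma/2)=\vartheta/2$. That lemma, with $a=0$, gives $n\mathbb P(M_1>u)\to y^{-\beta}$.

Since $\beta<2+4\alpha$, we have $u\ge n^\delta$ for small $\delta>0$. For $r<\beta$ close to $\beta$ and $\delta$ small,
$$np\,\mathbb P(|X_1X_2|>tn^{-\delta})\le n^{1+\alpha-(1+2\alpha)r/\beta+r\delta+o(1)}\to0.\tag{5.1}$$
Apply Lemmas 2.3 and 2.4, and let $\epsilon\downarrow0$.

(iii) Let $t=yn$, $u=y\sqrt n$, and $Y=|X|/\sqrt{1+X^2/n}$. Since $Y\le\sqrt n$, we have $f_t(Y)\le\bar F(y\sqrt n)=o(1/p)$. Lemma 2.5 gives
$$n\mathbb P(M_1>u)\sim\tfrac12np^2\,\mathbb P(Y_1Y_2>yn).$$
The event on the right requires $|X_1|,|X_2|>y\sqrt n$. We also have $n^{\beta/2}\bar F(s\sqrt n)\to\kappa s^{-\beta}$ and $np^2n^{-\beta}\to\gamma^2$. So the right side tends to $\frac12\gamma^2\kappa^2\nu(y)$. The function $\nu$ is continuous and (5.1) still holds, so Lemmas 2.3 and 2.4 give the result.

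(iv) For every $K>0$ we have $z_n(K\sqrt n,K\sqrt n)=\sqrt nK^2/(1+K^2)$. Hence
$$n\,\mathbb P\Big(M_1>\frac{\sqrt nK^2}{1+K^2}\Big)\ge cn\min\{1,p^2\bar F(K\sqrt n)^2\}\to\infty.$$
By Lemma 2.3, $\mathbb P(L_n\le y)\to0$ for every $y<1$. □
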